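# PAC-learnability of Probabilistic Deterministic Finite State Automata from Quantum Examples, without Distinguishability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of learning a probabilistic deterministic finite automaton (PDFA) in variation distance from quantum examples, each a superposition of output strings written on $L$ cells. With ordinary examples, efficient algorithms assume that the states are distinguishable, because PDFAs can encode noisy parity. We show that quantum examples make this assumption unnecessary. The number of examples is polynomial in the number of states, the alphabet size and the PAC parameters, and is independent of $L$. The running time is polynomial in these quantities and $L$. The hypothesis is a classical generator and evaluator for the first $L$ symbols, and need not be a PDFA.

The main step is a polynomial-time algorithm that learns any translation-invariant matrix product state of given bond dimension. It uses measurements entangled across copies. With the other parameters fixed it needs $O(\log^3 L)$ copies, where earlier efficient algorithms need polynomially many in $L$.

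*Key words:* Computational complexity, machine learning, quantum examples, matrix product states

## 1 Introduction

A probabilistic deterministic finite automaton (PDFA) produces a random string by walking through a finite set of states. At each step it draws a symbol from a distribution attached to the current state, and that symbol determines the next state. Besides the size of the automaton, two parameters recur in the work on learning these distributions:

- the *distinguishability*, which measures how far apart the suffix distributions of different states are, and
- the *length* of the strings generated.

Ron et al. [20] learn acyclic PDFAs, and Clark and Thollard [6] learn general ones, with bounds polynomial in both the length and the inverse distinguishability. Palmer and Goldberg [18] show that under the variation distance the number of examples need not depend on the length. They single out learning without distinguishability as the main open problem. The obstacle is computational: Kearns et al. [14] showed that PDFAs can encode noisy parity, so a polynomial-time solution from ordinary examples is not expected.

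Here we change the form of the examples. A *quantum example* of a distribution $D$ is the state $\sum_x\sqrt{D(x)}\,|x\rangle$ (Bshouty and Jackson [3], Aharonov and Ta-Shma [1]). Measuring it gives an ordinary example, and the learner still has no choice of queries. Noisy parity itself is known to become easy in such models [8]. We show that both parameters can be removed from the sample size at once. Every PDFA can be learned in time polynomial in its size and the length $L$ of an example, from a number of quantum examples that depends on neither distinguishability nor $L$ (Theorem 14).

A quantum example of a PDFA is a *matrix product state* (MPS) with the same matrices at every position; see Yang et al. [23]. The tomography algorithm of Cramer et al. [7] therefore applies to it. That algorithm and its successors, such as [16] and [4], use a number of copies polynomial in $L$, which loses the length independence of [18]. Fanizza et al. [11] exploit translation invariance and allow mixed states, but their bound is quadratic in $L$ and depends on conditioning parameters.

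Our main technical result (Theorem 11) reduces the dependence on $L$ to $O(\log^3L)$, in polynomial time, for every translation-invariant MPS. The matrices may be arbitrary complex matrices. No injectivity, spectral gap or lower bound on singular values is assumed. To our knowledge, no polynomial-time algorithm with a polylogarithmic number of copies was known for this class.

The method rests on an observation of Verstraete et al. [22]: blocks of equal length in such a state all lie in one subspace of small dimension. We learn these subspaces for block lengths $1,2,4,\ldots,L$. Learning along a binary tree also appears in [15,16]. The difficulty is that a state with $N$ blocks requires the subspace to be accurate to about $1/N$ per block. One copy supplies $N$ blocks, but they are entangled and differently distributed, so they cannot be treated as independent samples.

We show that they can be pooled nonetheless (Proposition 9). The measurement we use is the random purification of Tang et al. [21] followed by Hayashi's measurement [13]. Pelecanos et al. [19] introduced this combination for independent copies of a mixed state. We bound the probability of each outcome by a polynomial multiple of a likelihood, in the manner of Christandl and Renner [5].

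For PDFAs the learner has two parts. Algorithm 1 is the procedure just described. Algorithm 2 is classical and tries all transition graphs. It is used only when a single example is longer than the list of graphs, so its running time is then polynomial in $L$. In the remaining case $\log L$ is polynomial in the size of the automaton, which removes $L$ from the sample bound of Algorithm 1.

## 2 Terms and Definitions

**Definition 1** *A PDFA $A$ has a set $Q$ of at most $n$ states, an alphabet $\Sigma$, an initial state $q_0\in Q$ and a final state $q_f\notin Q$. In state $q$ it emits $\sigma\in\Sigma$ with probability $\gamma(q,\sigma)$ and moves to $\tau(q,\sigma)\in Q\cup\{q_f\}$. It halts at $q_f$, which is reachable from every state. Its output distribution is $D_A$.*

It is convenient to let $A$ run forever. We add a blank symbol $\#$ and let $q_f$ emit $\#$ with probability 1 and stay in $q_f$. Transitions of probability zero are given arbitrary targets. Write $\Gamma=\Sigma\cup\{\#\}$ and $s=|\Gamma|$. Let $D_A^L$ be the distribution of the first $L\ge2$ symbols.

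The variation distance is $L_1(D,D')=\sum_x|D(x)-D'(x)|$. If $A$ emits more than $L$ non-blank symbols with probability at most $\epsilon$, then deleting blanks turns $D_A^L$ into a distribution within $2\epsilon$ of $D_A$. We therefore take $D_A^L$ as the target, for an arbitrary given $L$. Throughout, $0<\epsilon,\delta<1$.

**Definition 2** *A quantum example of $A$ of length $L$ is the state*
$$\psi_A=\sum_{x\in\Gamma^L}\sqrt{D^L_A(x)}\,|x\rangle .$$

Following [14], a *generator* for a distribution samples from it and an *evaluator* computes the probability of a given string. Ours are classical and run in polynomial time.

**Definition 3** *A unit vector $\psi\in(\mathbb C^\Gamma)^{\otimes L}$ is a translation-invariant MPS of bond dimension $b$ if there are complex $b\times b$ matrices $B$ and $A_\sigma$ ($\sigma\in\Gamma$) with*
$$\psi(x)=\operatorname{tr}(BA_{x_1}\cdots A_{x_L}).$$

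This covers periodic boundary conditions ($B$ a multiple of $I$) and weighted automata ($B$ of rank one). In this definition and the next, $\Gamma$ may be any alphabet of size $s$. The algorithm uses only the following property.

**Definition 4** *Let $L=2^h$. A unit vector $\psi$ has block rank at most $r$ if, for each $0\le j\le h$, there is a subspace $V_j\subseteq(\mathbb C^\Gamma)^{\otimes 2^j}$ of dimension at most $r$ with $\psi\in V_j^{\otimes L/2^j}$. It has block rank at most $r$ up to error $\zeta$ if, for each $j$, it is within Euclidean distance $\zeta$ of a unit vector in such a space.*

**Proposition 5** *(a) $\psi_A$ is a translation-invariant MPS of bond dimension $n+1$.*

*(b) A translation-invariant MPS of bond dimension $b$, padded with a fixed symbol to a length that is a power of two, has block rank at most $2b^2+1$.*

**Proof:** (a) Let $A_\sigma$ have entry $\sqrt{\gamma(q,\sigma)}$ in position $(q,\tau(q,\sigma))$ for each $q$, and zeros elsewhere. By determinism, row $q_0$ of $A_{x_1}\cdots A_{x_L}$ has at most one nonzero entry, and the sum of the row is $\sqrt{D_A^L(x)}$. Take $B=\mathbf 1e_{q_0}^T$.

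(b) For a length $\ell$, let $E_\ell$ be the span of the $b^2$ vectors
$$\sum_{y\in\Gamma^\ell}(A_{y_1}\cdots A_{y_\ell})_{pq}\,|y\rangle .$$
Cut the cells into blocks of length $2^j$ and expand the trace over the matrix indices at the cuts. This writes the padded state as a linear combination of product vectors. In each term, the blocks within the first $L$ cells lie in $E_{2^j}$. At most one block meets both parts, and it lies in some $E_\ell$ tensored with padding. The remaining blocks are pure padding. Let $V_j$ be the sum of these three spaces. □

We write $\Pi_W$ for the orthogonal projector onto $W$, and $\mathrm{Sym}^t(H)$ for the subspace of $H^{\otimes t}$ fixed by all permutations of the factors. If $\dim H=\kappa$ then $\dim\mathrm{Sym}^t(H)\le(t+1)^\kappa$. Running time counts elementary quantum gates and classical arithmetic operations.

## 3 Constructing the Hypothesis

The algorithm is given in Figure 1. It builds subspaces $W_0,\ldots,W_h$ of dimension at most $r$, with
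$$W_0\subseteq\mathbb C^\Gamma,\qquad W_j\subseteq W_{j-1}\otimes W_{j-1}.$$
Thus $W_j$ is a space of states of $2^j$ cells. It is stored as a matrix of size at most $r^2\times r$ (at most $s\times r$ when $j=0$), whose columns are an orthonormal basis. The last space $W_h$ is a line, and the hypothesis $\hat\psi$ is a unit vector in it.

To *compress* a block is to measure whether it lies in $W_j$ and, if so, to rewrite it in the stored basis. Once its two halves are compressed, this operation acts on a space of dimension at most $r^2$.

**Algorithm 1**

> Input: $L=2^h$, $r$, $s$, $\epsilon$, $\delta$, and a source of copies of $\psi$.
>
> Set $\eta=\epsilon^2/(4(h+1))$, $\delta'=\delta/(4(h+1))$ and $K=r\max(r^2,s)$.
>
> Let $m$ be the least positive integer with $\eta m/2\ge K\ln(mL+1)+\ln(1/\delta')$.
>
> For $j=0,\ldots,h$:
>
> 1. Draw $2m$ new copies of $\psi$.
> 2. In each copy, for $i=0,\ldots,j-1$, compress every block of $2^i$ cells into $W_i$. Discard the copy if any block is found outside $W_i$.
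> 3. If fewer than $m$ copies remain, stop and report failure. Otherwise cut $m$ of them into blocks of $2^j$ cells, giving $mL/2^j$ registers.
> 4. Let $W_j$ be the output of Span on these registers, with rank bound $r$ if $j<h$ and rank bound 1 if $j=h$.
>
> Return $W_0,\ldots,W_h$.

**Procedure** Span, on $t$ registers of dimension $k$, with rank bound $r$

> 1. If $k\le r$, return $\mathbb C^k$.
> 2. Permute the registers uniformly at random.
> 3. Apply the channel $\Lambda$ of Proposition 6.
> 4. Apply the measurement of Proposition 7 with $\kappa=kr$, obtaining a vector $\phi\in\mathbb C^k\otimes\mathbb C^r$.
> 5. Return the column space of $\phi$, viewed as a $k\times r$ matrix.

Fig. 1. Constructing the hypothesis state

The first ingredient of Span is the following result of Tang, Wright and Zhandry [21]; see also [19].

**Proposition 6** *For $t\ge1$ and $r\le k$ there is a quantum channel $\Lambda$ from $(\mathbb C^k)^{\otimes t}$ to $(\mathbb C^k\otimes\mathbb C^r)^{\otimes t}$ such that, for every density matrix $\rho$ on $\mathbb C^k$ of rank at most $r$,*
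$$\Lambda(\rho^{\otimes t})=E\big[\,|\phi\rangle\langle\phi|^{\otimes t}\big],$$
*where $\phi\in\mathbb C^k\otimes\mathbb C^r$ is a uniformly random purification of $\rho$. The channel can be implemented to error $\xi$ in diamond norm in time polynomial in $t$, $k$ and $\log(1/\xi)$.*

The second ingredient is a finite form of Hayashi's measurement [13]. We give an implementation, since the running time matters here.

**Proposition 7** *There is a measurement on $\mathrm{Sym}^t(\mathbb C^\kappa)$ whose effects have the form $c_y|\phi_y\rangle\langle\phi_y|^{\otimes t}$, where the $\phi_y$ are unit vectors, $c_y\ge0$ and $\sum_yc_y\le(t+1)^\kappa$. It can be carried out to error $\xi$ in time polynomial in $t$, $\kappa$ and $\log(1/\xi)$.*

**Proof:** The symmetric subspace has an orthonormal basis $|\mu\rangle$ indexed by count vectors $\mu=(\mu_1,\ldots,\mu_\kappa)$ with sum $t$. Here $|\mu\rangle$ is the uniform superposition of the strings with those counts.

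Given the counts, $|\mu\rangle$ can be prepared one register at a time by sampling coherently without replacement. We compute the counts into $\kappa$ new registers of dimension $t+1$ and run this preparation backwards. This implements the isometry $|\mu\rangle\mapsto|\mu_1\rangle\cdots|\mu_\kappa\rangle$.

Let $\lambda_0,\ldots,\lambda_t$ and $w_0,\ldots,w_t$ be the nodes and weights of Gauss–Laguerre quadrature. They are positive, and $\sum_lw_l\lambda_l^i=i!$ for $0\le i\le t$. For $0\le l,a\le t$ put
$$z=\sqrt{\lambda_l}\,e^{2\pi\mathrm ia/(t+1)},\qquad |e_z\rangle=\sum_{i=0}^t\frac{z^i}{\sqrt{i!}}|i\rangle .$$
Then
$$\sum_{l,a}\frac{w_l}{t+1}|e_z\rangle\langle e_z|=I,$$
since summing over $a$ removes the off-diagonal entries and the quadrature identity gives the diagonal. This is a measurement with $(t+1)^2$ outcomes on a space of dimension $t+1$, so it has a polynomial-size implementation. Apply it to each of the $\kappa$ count registers.

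An outcome $y$ specifies a nonzero vector $z=(z_1,\ldots,z_\kappa)$. The component of $e_{z_1}\otimes\cdots\otimes e_{z_\kappa}$ with total count $t$ corresponds to
$$\sum_\mu\prod_{a=1}^{\kappa}\frac{z_a^{\mu_a}}{\sqrt{\mu_a!}}\,|\mu\rangle=\frac{z^{\otimes t}}{\sqrt{t!}}.$$
So the effect has the stated form, with $\phi_y=z/\|z\|$. The effects sum to the identity on the symmetric subspace. Taking traces gives $\sum_yc_y=\dim\mathrm{Sym}^t(\mathbb C^\kappa)$. □

## 4 Analysis of the Construction

The registers passed to Span are not in a state of the form $\rho^{\otimes t}$. We need only two properties of $\Lambda$, and both extend to our setting because they are linear in the input. (Girardi et al. [12] also treat the action of random purification on permutation-invariant states.)

**Proposition 8** *Let $U\subseteq\mathbb C^k$ have dimension at most $r$. Let $\omega$ be a density matrix supported on $U^{\otimes t}$ and invariant under permutations of the registers. Then $\Lambda(\omega)$ is supported on $\mathrm{Sym}^t(\mathbb C^k\otimes\mathbb C^r)$, and tracing out its $\mathbb C^r$ factors gives $\omega$.*

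**Proof:** Let $S$ be the projector onto the symmetric subspace. The two conclusions are the linear equations
$$S\Lambda(\omega)S=\Lambda(\omega),\qquad \operatorname{tr}_{(\mathbb C^r)^{\otimes t}}\Lambda(\omega)=\omega .$$
By Proposition 6 they hold for $\omega=\rho^{\otimes t}$ whenever $\rho$ is a density matrix on $U$. It suffices to show that these operators span all permutation-invariant operators on $U^{\otimes t}$.

Suppose a linear functional $f$ vanishes on all of them. The homogeneous polynomial $X\mapsto f(X^{\otimes t})$ then vanishes on all positive definite operators on $U$. These form an open set of Hermitian operators, so the polynomial vanishes identically. By polarization, the operators $X^{\otimes t}$ span the permutation-invariant operators. Hence $f$ vanishes on those too. □

The next proposition is the main step. The subspace found by Span accepts *all* the blocks of a new copy simultaneously, and the number of copies needed grows only logarithmically with the number of blocks.

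**Proposition 9** *Let $\chi$ be any density matrix on $(\mathbb C^k)^{\otimes N}$ supported on $U^{\otimes N}$, where $U$ is an unknown subspace of dimension at most $r$. Apply Span to the $t=mN$ registers of $\chi^{\otimes m}$. Its output $W$ has dimension at most $r$, and for $0<\alpha<1$,*
$$\Pr\Big(\operatorname{tr}(\Pi_W^{\otimes N}\chi)<1-\alpha\Big)\le(mN+1)^{kr}e^{-\alpha m}.$$

**Proof:** We may assume $k>r$. Let $\omega$ be the state after the random permutation, averaged over the permutation. It satisfies the hypotheses of Proposition 8. So $\Lambda(\omega)$ lies in the symmetric subspace, and the measurement of Proposition 7 applies.

Fix an outcome $y$, and let $W_y$ be the column space of $\phi_y$. Since $\phi_y\in W_y\otimes\mathbb C^r$,
$$|\phi_y\rangle\langle\phi_y|^{\otimes t}\le(\Pi_{W_y}\otimes I)^{\otimes t}.$$
Consequently,
$$
\begin{aligned}
\Pr(y)&\le c_y\operatorname{tr}\big((\Pi_{W_y}\otimes I)^{\otimes t}\Lambda(\omega)\big)\\
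&=c_y\operatorname{tr}\big(\Pi_{W_y}^{\otimes t}\,\omega\big)\\
&=c_y\operatorname{tr}\big(\Pi_{W_y}^{\otimes t}\,\chi^{\otimes m}\big)\\
&=c_y\big(\operatorname{tr}(\Pi_{W_y}^{\otimes N}\chi)\big)^m .
\end{aligned}\tag{1}
$$
The second line uses Proposition 8. The third holds because $\Pi_{W_y}^{\otimes t}$ commutes with every permutation of the registers. Now sum (1) over the outcomes for which the last trace is less than $1-\alpha$, and use $\sum_yc_y\le(t+1)^{kr}$. □

Step 5 of Span does not require an exact rank computation. Suppose it returns a space $W$ of dimension at most $r$ such that $\phi_y$ is within $\xi$ of a unit vector in $W\otimes\mathbb C^r$. The right-hand side of (1) then increases by at most $2t\xi c_y$, so polynomially many bits of precision suffice.

We now apply Proposition 9 at each level of the tree.

**Theorem 10** *Let $L=2^h\ge2$ and let $\psi$ have block rank at most $r$. With probability at least $1-\delta$, Algorithm 1 returns a description of a unit vector $\hat\psi$ with*
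$$|\langle\hat\psi|\psi\rangle|^2\ge1-\epsilon^2/4 .$$
*The number of copies used is*
$$O\left(\frac{r^3+rs}{\epsilon^2}\,\log^2L\,\log\frac{rsL}{\epsilon\delta}\right),$$
*and the running time is polynomial in $L$, $r$, $s$, $1/\epsilon$ and $\log(1/\delta)$. The same holds if $\psi$ has block rank at most $r$ up to error $\zeta\le\delta'/(3m)$, with $\delta'$ and $m$ as in the algorithm.*

**Proof:** Put $P_{-1}=I$ and $P_j=\Pi_{W_j}^{\otimes L/2^j}$. Since $W_j\subseteq W_{j-1}\otimes W_{j-1}$, we have $P_j\le P_{j-1}$. We show that
$$\|P_j\psi\|^2\ge(1-\eta)^{j+1}\tag{2}$$
holds with probability at least $1-4\delta'$, conditional on any outcome of the earlier rounds that satisfies (2) for $j-1$.

In round $j$, a copy survives step 2 with probability
$$\|P_{j-1}\psi\|^2\ge1-(h+1)\eta\ge\tfrac34 .$$
The survivors are independent copies of $\chi=P_{j-1}\psi/\|P_{j-1}\psi\|$, written in the stored bases. By Hoeffding's inequality, fewer than $m$ survive with probability at most $e^{-m/4}\le\delta'$.

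Let $N=L/2^j$, and let $\psi'\in V_j^{\otimes N}$ be a unit vector within $\zeta$ of $\psi$. For $j=h$ we take $\psi'=\psi$ and let $V_h$ be its span, which has dimension 1. Put $\chi'=P_{j-1}\psi'/\|P_{j-1}\psi'\|$. Then
$$\|\chi-\chi'\|\le\frac{2\zeta}{\|P_{j-1}\psi\|}\le3\zeta .$$

For $j\ge1$ we have $P_{j-1}=(\Pi_{W_{j-1}}\otimes\Pi_{W_{j-1}})^{\otimes N}$. Hence $\chi'\in U^{\otimes N}$, where
$$U=(\Pi_{W_{j-1}}\otimes\Pi_{W_{j-1}})V_j .$$
For $j=0$ the same holds with $U=V_0$. In both cases $\dim U\le\dim V_j$. So the errors of earlier rounds may change the subspace to be learned, but they cannot increase its dimension.

The registers have dimension $k\le\max(r^2,s)$. Suppose Span were given $m$ copies of $\chi'$. By Proposition 9, it would achieve $\|P_j\chi'\|^2\ge1-\eta/2$ except with probability
$$(mL+1)^Ke^{-\eta m/2}\le\delta'.$$
Supplying $\chi$ in place of $\chi'$ changes this probability by at most $3m\zeta\le\delta'$. We implement the round accurately enough to change it by at most a further $\delta'$.

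Since $m\ge2/\eta$, we have $3\zeta\le\eta/2$. So on success $\|P_j\chi\|^2\ge1-\eta$. Now (2) follows from
$$\|P_j\psi\|^2=\|P_j\chi\|^2\,\|P_{j-1}\psi\|^2 .$$

By a union bound, all $h+1$ rounds succeed with probability at least $1-\delta$. As $P_h=|\hat\psi\rangle\langle\hat\psi|$, inequality (2) gives $|\langle\hat\psi|\psi\rangle|^2\ge1-\epsilon^2/4$.

The algorithm uses $2(h+1)m$ copies, and
$$m=O\left(\frac{K\log(KL/\eta)+\log(1/\delta')}{\eta}\right).$$
This gives the stated sample size. Each round makes $O(mL)$ compressions and one call to Span on at most $mL$ registers, so the running time is polynomial. □

**Theorem 11** *Let $\psi$ be any translation-invariant MPS of bond dimension at most $b$ on $L\ge2$ cells of dimension $s$, where $b$ is given. From*
$$O\left(\frac{b^6+b^2s}{\epsilon^2}\,\log^2L\,\log\frac{bsL}{\epsilon\delta}\right)$$
*copies, and in time polynomial in $L$, $b$, $s$, $1/\epsilon$ and $\log(1/\delta)$, one can find a classical description of a state $\hat\psi$ that, with probability at least $1-\delta$, satisfies $|\langle\hat\psi|\psi\rangle|^2\ge1-\epsilon^2/4$. In that case the distribution $|\hat\psi(x)|^2$ is within variation distance $\epsilon$ of $|\psi(x)|^2$. The description provides a generator and an evaluator for it.*

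**Proof:** Pad to a power of two, and apply Proposition 5(b) and Theorem 10 with $r=2b^2+1$. Then project the padding cells of the hypothesis onto the padding symbol and renormalize. This does not decrease the overlap with $\psi$.

The variation distance between the two distributions is at most the trace-norm distance between the states, which is
$$2\sqrt{1-|\langle\hat\psi|\psi\rangle|^2}\le\epsilon .$$

The hypothesis is a binary tree of the stored matrices. Consider the probability that specified cells contain specified symbols. It is the expectation of a product of one-cell projectors. We compute it from the leaves upwards: operators $X,Y$ at the children of a node with stored matrix $J$ are replaced by $J^\dagger(X\otimes Y)J$. This takes polynomial time and gives the evaluator. Sampling the symbols in order from their conditional probabilities gives the generator. □

## 5 Estimating Probabilities from Very Long Strings

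In this section we measure every quantum example, obtaining ordinary examples from $D_A^L$. The algorithm, shown in Figure 2, tries each transition function in turn.

For the correct transition function it uses the principle behind the second algorithm of Palmer and Goldberg [18]. A state that a new string is likely to visit many times has also been visited many times in the sample. We give a self-contained analysis.

Put $b=n+1$ and fix the numbering of the initial state. There are $b^{bs}$ transition functions. Given one of them, let $N_q(x)$ be the number of symbols of $x$ emitted from state $q$.

**Algorithm 2**

> Set $u=\lceil128b/\epsilon\rceil$ and $v=\lceil2^{13}bs/\epsilon^2\rceil$.
>
> Repeat $\lceil\log_2(2/\delta)\rceil$ times:
>
> 1. Draw a sample $S_1$ of $u$ strings and a sample $S_2$ of $4buv$ strings.
> 2. For each transition function and each state $q$, let $M_q=\max_{x\in S_1}N_q(x)$.
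> 3. Take the first $vM_q$ symbols emitted from $q$ in $S_2$. If $\sigma$ occurs $c_\sigma$ times among them, set $\hat\gamma(q,\sigma)=(c_\sigma+1)/(vM_q+s)$. If there are too few symbols, let $\hat\gamma(q,\cdot)$ be uniform.
> 4. Add the automaton obtained for each transition function, run for $L$ steps, to a list of candidates.
>
> Select a candidate by the minimum distance method, using new examples.

Fig. 2. Learning from very long strings

**Proposition 12** *In each repetition, with probability at least $1/2$, the candidate for the correct transition function is within variation distance $\epsilon/8$ of $D_A^L$.*

**Proof:** Give each state $q$ an infinite list of independent symbols drawn from $\gamma(q,\cdot)$. Generate the strings of $S_2$ one after another, taking the next unused entry of list $q$ at each visit to $q$. Let $\tilde\gamma(q,\cdot)$ be the estimate of step 3 computed from the first $vM_q$ entries of list $q$, whether or not $S_2$ uses them all.

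Fix $q$ and one string $x$ of $S_1$. By exchangeability, the probability that fewer than $v$ strings $x'\in S_2$ have $N_q(x')\ge N_q(x)$ is at most $v/(|S_2|+1)$. By a union bound over $q$ and $x$, with probability at least $3/4$ the sample $S_2$ uses at least $vM_q$ entries of every list $q$. In that case $\hat\gamma=\tilde\gamma$.

If $c$ is binomial with parameters $t$ and $p>0$, then $E[1/(c+1)]\le1/((t+1)p)$. Conditioning on $S_1$, putting $t=vM_q$ and applying Jensen's inequality twice,
$$E\big[KL(\gamma(q,\cdot)\,\|\,\tilde\gamma(q,\cdot))\big]\le\ln E\sum_\sigma\frac{\gamma(q,\sigma)^2}{\tilde\gamma(q,\sigma)}\le\ln\frac{t+s}{t+1}\le\frac{s}{vM_q+1}.$$

Now consider new lists, containing $M_q$ entries for each state $q$, drawn either from $\gamma$ or from $\tilde\gamma$. The expected KL-divergence between their two joint distributions is at most $bs/v$. By Pinsker's inequality they can be coupled to disagree with expected probability at most $\sqrt{bs/(2v)}\le\epsilon/128$.

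If the lists agree, the two automata generate the same string $x$, unless $N_q(x)>M_q$ for some $q$ in the run of the target. By exchangeability of $x$ with the strings of $S_1$, this has expected probability at most $b/(u+1)\le\epsilon/128$.

The expected variation distance for $\tilde\gamma$ is therefore at most $2(\epsilon/128+\epsilon/128)=\epsilon/32$. By Markov's inequality, it exceeds $\epsilon/8$ with probability at most $1/4$. Adding the two failure probabilities proves the claim. □

**Theorem 13** *Algorithm 2 finds a distribution within variation distance $\epsilon$ of $D_A^L$, with probability at least $1-\delta$. It uses $O(b^3s\,\epsilon^{-3}\log(2/\delta))$ examples, and time polynomial in $b^{bs}$, $L$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** By Proposition 12, with probability at least $1-\delta/2$ some candidate $D_*$ is within $\epsilon/8$ of $D=D^L_A$.

The selection step is that of Devroye and Lugosi [10]. Consider the sets $\{x:D_i(x)>D_j(x)\}$, over all pairs of candidates. Estimate the probability of each set to within $\epsilon/32$, under $D$ from new examples and under each candidate by simulation. By Hoeffding's inequality, $O((bs\log b+\log(2/\delta))/\epsilon^2)$ draws from each distribution suffice, with probability at least $1-\delta/2$.

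Let $\Delta_i$ be the largest discrepancy between $D_i$ and $D$ on these sets. Choose the candidate $D_i$ whose estimated discrepancy is least. Then $\Delta_i\le\Delta_*+\epsilon/8$, and $\Delta_*\le L_1(D_*,D)/2\le\epsilon/16$. Hence
$$L_1(D_i,D_*)\le2(\Delta_i+\Delta_*)\le\epsilon/2,$$
and so $L_1(D_i,D)<\epsilon$. The bounds on examples and time follow from the sizes given in the algorithm. □

## 6 Discussion and Conclusions

Combining the two algorithms gives the result for PDFAs. Here $\tilde O$ hides factors polylogarithmic in $n$, $s$, $1/\epsilon$ and $1/\delta$, and no factor involving $L$.

**Theorem 14** *There is a quantum algorithm that, given $n$, $L$, $\epsilon$, $\delta$ and*
$$\tilde O\left(\frac{n^9s^4}{\epsilon^2}+\frac{n^3s}{\epsilon^3}\right)$$
*quantum examples of length $L$ of any PDFA $A$ with at most $n$ states and $s-1$ symbols, outputs a generator and an evaluator for a distribution $D'$. With probability at least $1-\delta$, $L_1(D_A^L,D')\le\epsilon$. The running time is polynomial in $n$, $s$, $L$, $1/\epsilon$ and $\log(1/\delta)$.*

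**Proof:** Let $b=n+1$. If $L\ge b^{bs}$, use Theorem 13, whose running time is then polynomial in $L$. Otherwise $\log L\le bs\log b$. Use Proposition 5(a) and Theorem 11, which needs $\tilde O((b^6+b^2s)(bs)^3/\epsilon^2)$ examples. □

The same argument applies to classification. From ordinary examples, learning DFAs under the uniform distribution is hard assuming the existence of suitable local pseudorandom generators [9].

**Corollary 15** *Let $f:\Sigma^L\to\{0,1\}$ be computed by a DFA with at most $n$ states. From copies of $|\Sigma|^{-L/2}\sum_x|x,f(x)\rangle$ one can learn $f$, with probability at least $1-\delta$, to error $\epsilon$ under the uniform distribution. The number of copies is polynomial in $n$, $|\Sigma|$, $1/\epsilon$ and $\log(1/\delta)$. The time is polynomial in these and $L$.*

**Proof:** There are at most $F=2^nn^{n|\Sigma|}$ such automata. If $L\ge F$, measure $O(\log(F/\delta)/\epsilon)$ examples and search for a consistent one.

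Otherwise, treat the two labels as new symbols. From each state, let the correct label lead to a new terminal state with no outgoing transitions. Using the transition matrices, and a boundary matrix that requires the path to end in the terminal state, the example is a translation-invariant MPS of bond dimension $n+1$. Apply Theorem 11, noting that $\log L\le\log F$. Predict the label to which the hypothesis gives greater probability. Each misclassified $x$ contributes at least $|\Sigma|^{-L}$ to the variation distance, so the error is at most $\epsilon$. □

Since Theorem 10 tolerates a small error, it also covers some states that are only approximately matrix product states. We use the following result of Arad et al. [2]. Consider a chain of $L$ sites of bounded dimension, with nearest-neighbour interactions of bounded norm, a unique ground state and a constant spectral gap. The ground state is within $L^{-2}$ of a matrix product state, not necessarily translation-invariant, of bond dimension $L^{o(1)}$.

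**Corollary 16** *Fix $s$, $\epsilon$, $\delta$ and $\Delta>0$. Let $\psi$ be the unique ground state of an unknown translation-invariant nearest-neighbour Hamiltonian on a ring of $L$ sites of dimension $s$, with terms of norm at most 1 and gap at least $\Delta$. Then, with probability at least $1-\delta$, $\psi$ can be learned to fidelity $1-\epsilon^2/4$ from $L^{o(1)}$ copies in polynomial time.*

**Proof:** Given an interval of the ring, group each site with its mirror image about the midpoint of the interval. This folds the ring into a chain, with sites of dimension at most $s^2$, of which the interval is an initial segment. By [2], there is a subspace of dimension $L^{o(1)}$ in which the interval is found except with probability $O(L^{-4})$.

By uniqueness and translation invariance, one subspace serves for all intervals of a given length. Pad as in Proposition 5(b) and take a union bound over the blocks. This shows that $\psi$ has block rank $L^{o(1)}$ up to error $O(L^{-3/2})$. Since $m=L^{o(1)}$, Theorem 10 applies for large $L$. □

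These results say nothing new about efficient learning from ordinary examples, where the noisy parity obstacle remains. They also use determinism in an essential way, since Proposition 5(a) relies on each string having a single path through the automaton. We have made no attempt to minimize the exponents.

Two questions are left open. The hypothesis of Algorithm 1 is a tree of matrices, and we do not know whether a small PDFA can be returned within the bounds of Theorem 14. Also, we have removed $L$ from the sample size for PDFAs and DFAs, but not for general translation-invariant matrix product states. The appendix shows that doing so would require more of their structure than the block rank.

## 7 Appendix

We show that the sample size in Theorem 10 must grow at least logarithmically with $L$, even for block rank 2 and unlimited computation. The calculation is the one Massar and Popescu [17] make for a single qubit, applied to $\log_2L$ qubits at once.

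**Theorem 17** *Let $L=2^h$ and $s=2$. Suppose that an algorithm uses $m$ copies and, for every state $\psi$ of block rank at most 2, returns $\hat\psi$ with $|\langle\hat\psi|\psi\rangle|^2\ge3/4$ with probability at least $2/3$. Then $m\ge\log_2L-2$.*

**Proof:** For $p\in\{0,1\}^h$, let $e_p$ be the binary string whose only 1 is at position $\sum_ip_i2^{i-1}$, counting from 0. For unit vectors $u_1,\ldots,u_h\in\mathbb C^2$, put
$$\psi_u=\sum_p\prod_{i=1}^hu_i(p_i)\,|e_p\rangle .$$
Every block of $2^j$ cells lies in the span of two vectors: the all-zero string, and the analogous state built from $u_1,\ldots,u_j$. So $\psi_u$ has block rank at most 2.

Under the isometry $|p\rangle\mapsto|e_p\rangle$, the state $\psi_u$ is the image of $u_1\otimes\cdots\otimes u_h$. Choose the $u_i$ independently and uniformly. Then
$$E\big[|\psi_u\rangle\langle\psi_u|^{\otimes m}\big]=\frac{S_m}{(m+1)^h},$$
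where $S_m$ is the projector onto the image of $(\mathrm{Sym}^m(\mathbb C^2))^{\otimes h}$. It has rank $(m+1)^h$, and $S_{m+1}\le S_m\otimes I$.

Let the algorithm's measurement have effects $F_y$ and outputs $\hat\psi_y$. Its expected fidelity is
$$\sum_y\frac{\operatorname{tr}\big((F_y\otimes|\hat\psi_y\rangle\langle\hat\psi_y|)S_{m+1}\big)}{(m+2)^h}\le\sum_y\frac{\operatorname{tr}(F_yS_m)}{(m+2)^h}=\left(\frac{m+1}{m+2}\right)^h\le e^{-h/(m+2)} .$$
By assumption the expected fidelity is at least $1/2$. Hence $m+2\ge h/\ln2\ge h$. □
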